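# On the Integrality Gap of the Completion-Time LP for Co-flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi, Khuller, Purohit and Yang obtained a 4-approximation for co-flow scheduling without release times by a primal-dual analysis of a completion-time linear program. For concurrent open shop this program has integrality gap 2, which leaves open the possibility of a 2-approximation for co-flows from the same lower bound. We rule this out. Without release times, we construct instances whose gap approaches a constant $\rho\approx2.6958$, defined by a zero of an explicit power series. In the fluid model, where a port may divide its capacity among flows, we prove that the gap is exactly $\rho$. In the slotted model the gap lies between $\rho$ and $3.5$, and $\rho$ is the exact threshold if an additive term proportional to the total weight is allowed. With release times, the fluid gap lies between 3 and 4.

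**Keywords:** Co-flow scheduling, Integrality gap, Concurrent open shop

## 1 Introduction

A stage of a data-parallel computation often cannot begin until a whole collection of transfers has arrived. Chowdhury and Stoica [4] called such a collection a co-flow. A widely used approach to scheduling co-flows treats each port as a separate machine and obtains a lower bound from single-machine inequalities. We ask how good a guarantee this lower bound can support.

The network is a switch whose input and output ports have unit capacity. Co-flow $j$ is a nonempty set of flows, each with an input port, an output port and a positive integer demand. It has a weight $w_j\ge0$ and a release time $r_j$, and it completes when its last flow does. The objective is the total weighted completion time. Release times are zero unless stated otherwise.

A *slotted* schedule sends one unit along each edge of a matching in each time slot. A *fluid* schedule assigns rates to flows so that the total rate at every port is always at most one. Every slotted schedule is also a fluid schedule.

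Let $L_{v,j}$ be the total demand of co-flow $j$ at port $v$. The relaxation $\mathbf{LP_1}$ of Ahmadi et al. [2] minimizes $\sum_j w_jC_j$ subject to

$$C_j\ge r_j+L_{v,j},\qquad \sum_{j\in S}L_{v,j}C_j\ge\frac12\sum_{j\in S}L_{v,j}^2+\frac12\Big(\sum_{j\in S}L_{v,j}\Big)^2 \tag{1}$$

for all ports $v$, co-flows $j$ and sets $S$ of co-flows. We write $\mathrm{LP}$ for its value and $W=\sum_jw_j$. The *gap* in either model is the supremum of $\mathrm{OPT}/\mathrm{LP}$.

### 1.1 Related Work

Qiu, Stein and Zhong [8] gave the first constant-factor approximations. Ahmadi et al. [2] obtained factor 4, and factor 5 with release times, both measured against $\mathbf{LP_1}$. Shafiee and Ghaderi [12] obtained the same factors using ordering variables. The Sincronia system [1] is built on a primal-dual ordering with factor 4.

Later progress came from time-indexed relaxations. Fukunaga [5] bounded the gap of such a relaxation by 4. The deadlines of Im et al. [6] give a fluid schedule within twice the optimum. Rohwedder and Schnaars [10] rounded these deadlines to a slotted 3.415-approximation, which improves to $2+\varepsilon$ when the optimum is large relative to $W$. Cherniavskii et al. [3] reached 2.77, and 3.17 with release times. Approximation within $2-\varepsilon$ is NP-hard [11].

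These results do not determine the strength of $\mathbf{LP_1}$. To our knowledge, the best bounds on its gap without release times were 2, due to Mastrolilli et al. [7], and 4 [2].

### 1.2 Our Contributions

The constant $\rho$ is defined in Section 2.2 and satisfies $2.695<\rho<2.697$.

**Theorem 1.** *For every $0<c<\rho$ and $B\ge0$, there is an instance in which every fluid or slotted schedule costs more than $c\cdot\mathrm{LP}+BW$. The instance has zero release times and unit weights, and each co-flow is a matching with unit demands.*

Thus no ordering rule, edge-shifting procedure or choice of dual variables can give a guarantee below $\rho$ against $\mathbf{LP_1}$. In the fluid model the construction is optimal.

**Theorem 2.** *Without release times, for every feasible solution $C$ of $\mathbf{LP_1}$, some fluid schedule completes each co-flow $j$ by time $\rho C_j$. Hence the fluid gap is exactly $\rho$.*

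Combining this with the rounding theorem of [3] gives the slotted counterpart.

**Theorem 3.** *Without release times, the slotted optimum is at most $(1+1/k)\rho\cdot\mathrm{LP}+kW$ for every integer $k\ge1$. It is also at most $3.5\cdot\mathrm{LP}$.*

We also record a simpler result for release times.

**Theorem 4.** *With release times, the fluid gap of $\mathbf{LP_1}$ lies between 3 and 4.*

We do not determine the exact gap with release times, or the exact slotted gap when no additive term is allowed.

### 1.3 Connection to Concurrent Open Shop

$\mathbf{LP_1}$ ignores the requirement that a flow use its two ports simultaneously. It is therefore the relaxation of a concurrent open shop, for which its gap is exactly 2 [7]. A two-co-flow example in [2, Appendix F] shows that simultaneity can raise the optimum by a factor $4/3$.

The two losses do not automatically multiply. The open shop loss requires the jobs on a machine to have nearly equal LP values, whereas simultaneity costs nothing when all deadlines are equal. The constant $\rho$ measures how far the two losses can be combined.

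## 2 Preliminaries

We write $x_+=\max\{x,0\}$ and $[t]=\{1,\dots,t\}$.

### 2.1 Linear Programming Relaxation

Call a positive vector $c$ *admissible* if

$$\sum_{j\in S}L_{v,j}c_j\ge\frac12\Big(\sum_{j\in S}L_{v,j}\Big)^2\qquad\text{for all }v\text{ and }S. \tag{2}$$

Every feasible solution $C$ of $\mathbf{LP_1}$ is admissible. So is $(C_j-\frac12)_j$, because loads are integers. We use (2) through a standard majorization argument.

**Lemma 1.** *Let $c$ be admissible. Let $h:[0,\infty)\to[0,\infty)$ be continuous, convex and nonincreasing, with bounded support. Then $\sum_jL_{v,j}h(c_j)\le\int_0^\infty h$ for every port $v$.*

*Proof.* Such an $h$ is a nonnegative mixture of the functions $t\mapsto(y-t)_+$, so it suffices to consider one of these. Let $L$ be the load at $v$ of the co-flows with $c_j<y$. By (2), the sum is at most $yL-L^2/2\le y^2/2$, which is the integral. ∎

### 2.2 The Constant $\rho$

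Define $P(z)=\sum_{n\ge0} p_nz^n$ by

$$p_0=1,\qquad (n+1)p_{n+1}=\big(1-n+(-\tfrac12)^n\big)p_n.$$

Thus $P(z)=1+2z-\frac12z^2+\frac18z^3-\frac{17}{256}z^4+\cdots$. Put $g(x)=P(3x-1)$.

**Lemma 2.** *On $[\frac16,\frac12]$ the function $g$ is analytic, has positive derivative, and satisfies*

$$xg'(x)=g(x)+g\Big(\frac{1-x}2\Big). \tag{3}$$

*It has a unique zero $x_0$ there, and $0.1854<x_0<0.1855$.*

The proof is in Appendix A.1. We define

$$\rho=\frac1{2x_0}.$$

## 3 High Level Ideas

Label each flow with a deadline. Suppose every port $v$ has a set $A_v$ of times, and the sets at the two ends of a flow with label $t$ together cover all times up to $t$. At each time, the ports whose sets contain that time form a vertex cover of the flows not yet due. This limits the throughput of any schedule.

For the lower bound we build a tree in which each child's set is the complement of its parent's set within a longer time interval. Each port receives one large batch of equally labelled flows, which exploits the open shop gap. It also has single flows with later labels, which form the batches of its children. We give each internal port degree about $2\rho|A_v|$, so the number of flows is about $\rho\sum_v|A_v|$, provided that the last level is negligible. Equation (3) supplies a potential that guarantees this.

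For the upper bound, duality shows that such families of sets are the only obstruction. We assign to each set $A$ a convex function of area $\rho|A|$, so that the functions of two sets covering $(0,t]$ sum to at least one at $t$. Lemma 1 then bounds every obstruction.

## 4 Lower Bound on the Integrality Gap

### 4.1 From Labelled Graphs to Co-flows

A *template* is a bipartite graph with a nonempty edge set $E$, positive integer edge labels $\ell(e)$, and a finite set $A_v$ of positive integers for each vertex $v$. It must satisfy two conditions:

- **(T1)** Any $d$ edges at a common vertex have total label at least $d^2/2$.
- **(T2)** Every edge $e=uv$ satisfies $[\ell(e)]\subseteq A_u\cup A_v$.

The next lemma extends the complete-hypergraph construction of Mastrolilli et al. [7] from a single machine to a template.

**Lemma 3.** *Consider a template whose labels are all at least $k$, and an integer $K>|E|$. There is an instance of the form in Theorem 1 in which every fluid schedule costs at least $(K-|E|)|E|$, and $\mathbf{LP_1}$ has a feasible solution of value $Z$ with*

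$$kW\le Z\le K\Big(1+\frac1{2k}\Big)\sum_v|A_v|.$$

*Proof.* Let $\ell^*$ be the largest label. Let $\nu_i$ be the size of a minimum vertex cover of the edges with label at least $i$, and put $\omega_i=\nu_i-\nu_{i+1}\ge0$. Then $\omega_i=0$ for $i<k$, and $\omega_{\ell^*}\ge1$. By (T2), the set $\{v:i\in A_v\}$ is such a cover, so

$$\sum_ii\,\omega_i=\sum_i\nu_i\le\sum_v|A_v|.$$

Create $K\omega_i$ unit-weight co-flows of *class* $i$. Consider every injection $\phi$ from $E$ to the co-flows in which each $\phi(e)$ has class at least $\ell(e)$. For each such $\phi$, create a copy of the template on new ports, and make its edge $e$ a unit flow of $\phi(e)$. Every co-flow is then a nonempty matching.

Give each co-flow of class $i$ the value $C_j=i+\frac12$. By (T1), any $d$ co-flows using a common port have total value at least $(d^2+d)/2$. Hence (1) holds, and the objective value $Z$ satisfies the stated bounds.

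Now fix a fluid schedule. Let $T_i$ be the $|E|$-th smallest completion time among co-flows of class at least $i$, and put $T_0=0$. These times are nondecreasing. Choosing co-flows greedily gives an allowed injection $\phi$ in which each $\phi(e)$ completes by $T_{\ell(e)}$.

In the copy belonging to this $\phi$, only edges with label at least $i$ transmit during $(T_{i-1},T_i]$. Their total rate is at most $\nu_i$. Therefore

$$|E|\le\sum_{i\le\ell^*}(T_i-T_{i-1})\nu_i=\sum_{i\le\ell^*}\omega_iT_i.$$

Fewer than $|E|$ co-flows of class $i$ complete strictly before $T_i$. The schedule thus costs at least $(K-|E|)\sum_i\omega_iT_i\ge(K-|E|)|E|$. ∎

### 4.2 Constructing the Template

Fix positive integers $k$ and $n$. We build a tree of depth $n$ whose nodes carry pairs $(A,\tau)$ with $A\subseteq[\tau]$. The root carries $([k],k)$. A node $(A,\tau)$ of depth less than $n$, with $m=|A|$, has one child

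$$([t]\setminus A,\;t)\qquad\text{for each integer }t\text{ with }2\tau<t\le\lfloor2\rho m\rfloor-1.$$

Since $t-m>t/2>\tau$, every node satisfies $m\ge k$ and $\tau/2<m\le\tau$.

Replace each node $(A,\tau)$ by a group of vertices, all with set $A$. If a node has $R$ vertices, its child with parameter $t$ has $R/(2t)$ vertices. Choose the size of the root group so that all these numbers are integers.

For each child, partition the parent group into blocks of size $2t$. Join each vertex of the child group to its own block by edges with label $t$. Finally, attach $2k$ pendant vertices with empty sets to each root vertex, using label $k$.

The graph is bipartite by parity of depth, and (T2) holds by construction. At a vertex of a node $(A,\tau)$, the sorted labels consist of $2\tau$ copies of $\tau$, followed by an initial part of $2\tau+1,2\tau+2,\dots$. The first $d$ of these sum to at least $d^2/2$. Pendant vertices have a single edge, so (T1) holds everywhere.

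### 4.3 Analysis

Let $\mu_d$ be the sum of $|A_v|$ over the vertices in groups at depth $d$.

**Lemma 4.** *There is an absolute constant $\Gamma$ such that $\mu_n\le\Gamma\mu_d$ for all $d<n$.*

*Proof.* Give each vertex of a node $(A,\tau)$ the potential $\tau g(m/(2\tau))$, where $m=|A|$. Since $m/(2\tau)\in(\frac14,\frac12]$, the ratio of this potential to $m$ lies between two positive absolute constants. It therefore suffices to show that the total potential does not increase with depth.

Per parent vertex, the children have total potential

$$\sum_t\frac1{2t}\cdot t\,g\Big(\frac{t-m}{2t}\Big)\le\frac12\int_{2\tau}^{2\rho m}g\Big(\frac{1-m/t}2\Big)\,dt=\frac m2\int_{x_0}^{m/(2\tau)}\frac{g((1-x)/2)}{x^2}\,dx.$$

The inequality holds because the first integrand is positive and increasing in $t$. By (3), the last integrand is the derivative of $g(x)/x$. As $g(x_0)=0$, the right side equals $\tau g(m/(2\tau))$. ∎

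*Proof of Theorem 1.* Put $\mu=\sum_{d<n}\mu_d$. Every vertex in a group at depth less than $n$ has degree at least $2\rho|A_v|-2\ge(2\rho-2/k)|A_v|$. Hence $|E|\ge(\rho-1/k)\mu$. Lemma 4 gives $\sum_v|A_v|\le(1+\Gamma/n)\mu$. By Lemma 3,

$$\frac{\mathrm{OPT}}Z\ge\Big(1-\frac{|E|}K\Big)\frac{\rho-1/k}{(1+\frac1{2k})(1+\frac\Gamma n)},\qquad c\cdot\mathrm{LP}+BW\le\Big(c+\frac Bk\Big)Z.$$

Take $k$ and $n$ large, and then take $K$ large. ∎

## 5 A Matching Upper Bound

In this section a *set* is a finite union of bounded intervals in $(0,\infty)$, and $|A|$ is its length.

**Lemma 5.** *Each set $A$ can be assigned a function $h_A$ satisfying the hypotheses of Lemma 1, with $\int_0^\infty h_A=\rho|A|$, so that for all $t>0$,*

$$(0,t]\subseteq A\cup B\quad\Longrightarrow\quad h_A(t)+h_B(t)\ge1.$$

We first deduce Theorem 2, and then prove the lemma.

### 5.1 Scheduling from an LP Solution

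*Proof of Theorem 2.* We show that the deadlines $\rho c_j$ can be met for every admissible $c$. Let $t_1<t_2<\cdots$ be the distinct values of $c$, and let $t_0=0$. For a flow $e$ of co-flow $j$, write $d_e$ for its demand and $c_e=c_j$.

It suffices to find amounts $x_{e,l}\ge0$, defined when $t_l\le c_e$, such that

$$\sum_lx_{e,l}=d_e\ \text{ for all }e,\qquad\sum_{e\ni v}x_{e,l}\le\rho(t_l-t_{l-1})\ \text{ for all }v,l.$$

We can then send $x_{e,l}$ at a constant rate during $(\rho t_{l-1},\rho t_l]$.

Suppose this system is infeasible. Farkas' lemma gives step functions $y_v\ge0$ of bounded support with

$$\sum_ed_ez_e>\rho\sum_v\int_0^\infty y_v,\qquad\text{where }z_e=\min_{0<t\le c_e}\big(y_u(t)+y_v(t)\big)\text{ for }e=uv.$$

For $\theta>0$, let $A_v(\theta)=\{t:y_v(t)\ge\theta\}$. If $0<\theta<z_e$, then $A_u(\theta)$ and $A_v(z_e-\theta)$ cover $(0,c_e]$. Integrating Lemma 5 over $\theta$ gives

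$$z_e\le\int_0^\infty\big(h_{A_u(\theta)}(c_e)+h_{A_v(\theta)}(c_e)\big)\,d\theta.$$

Multiply by $d_e$, sum over $e$, and apply Lemma 1 at each port:

$$\sum_ed_ez_e\le\rho\sum_v\int_0^\infty|A_v(\theta)|\,d\theta=\rho\sum_v\int_0^\infty y_v.$$

This is a contradiction. Together with Theorem 1, it determines the fluid gap. ∎

### 5.2 Constructing the Functions

Put $a_1=1-x_0$ and define

$$U(a)=\begin{cases}\rho a/2,&0\le a\le2x_0,\\[2pt] \dfrac12+\dfrac{g(a/2)}{2g(a_1/2)},&2x_0\le a\le a_1.\end{cases}$$

Extend $U$ beyond $a_1$ by its tangent line. Note that $U(a_1)=1$. Let

$$s_1=U'(a_1),\qquad\gamma=a_1s_1,\qquad V(x)=\big(1-U(1-x)\big)_+\quad(0\le x\le1).$$

The next two lemmas are proved in Appendix A.

**Lemma 6.** *$U$ is continuously differentiable, increasing and concave. $V$ is convex and nondecreasing, and vanishes on $[0,x_0]$. We have $0.7716<\gamma<0.7718$. For $0<a\le a_1$, the numbers $s=U'(a)$ and $b=V(a/2)$ satisfy*

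$$U(a)=sa+b,\qquad s\ge s_1>0.947,\qquad as\le\gamma,\qquad\frac{U(a)}a\ge\frac1{a_1},\qquad\frac ba<0.281. \tag{4}$$

*In particular, $U(y)\le sy+b$ for all $y\ge0$.*

For $M>0$ and $\sigma\ge M/a_1$, put $a=M/\sigma$ and define

$$f_{M,\sigma}(t)=\begin{cases}U(a)+aU'(a)(1-t/\sigma),&t\le2\sigma,\\ V(M/t),&t\ge2\sigma.\end{cases}$$

The smallest allowed value of $\sigma$ gives the function

$$\lambda(M)=\frac{f_{M,M/a_1}(1)}M=\begin{cases}V(M)/M,&M\le a_1/2,\\ (1+\gamma-\gamma a_1/M)/M,&M\ge a_1/2.\end{cases}$$

Set $\lambda(0)=0$.

**Lemma 7.**

*(a) $f_{M,\sigma}$ satisfies the hypotheses of Lemma 1 and has integral $\rho M$.*

*(b) For fixed $M$, the value $f_{M,\sigma}(1)$ is nondecreasing in $\sigma$ on $[M/a_1,1]$.*

*(c) $\lambda$ is nondecreasing up to a point beyond $a_1/2$, and decreasing afterwards. On $(0,1]$ we have $\lambda(M)\ge V(M)/M$. Moreover:*

| $M$ | $a_1/(1+a_1)$ | 0.46 | 0.5 | 0.55 | 0.6 | 0.925 | 1 |
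|---|---|---|---|---|---|---|---|
| $\lambda(M)$ exceeds | 0.82 | 0.88 | 1 | 1.14 | 1.18 | 1.18 | 1.14 |

By (c), the minimum of $\lambda$ on a closed interval is attained at an endpoint.

We now define $h_A$. If $|A|=0$, let $h_A=0$. Otherwise let $\tau$ be the largest maximizer of

$$D(t)=2|A\cap(0,t]|-t\qquad(t\ge0),$$

and put

$$m=|A|,\quad r=|A\cap(\tau,\infty)|,\quad M=m+\tfrac34r,\quad\sigma=\max\{\tau+2r,\;M/a_1\},\quad h_A=\frac mMf_{M,\sigma}.$$

By Lemma 7(a), $h_A$ has the required shape and area. For the analogues of the sets in Section 4 we have $r=0$. When $r>0$, the definition moves some area to later times.

### 5.3 Analysis

The construction commutes with scaling time, so it suffices to prove the covering inequality at $t=1$.

**Analyzing a Single Set.** Fix $A$ with $|A|>0$, and write

$$\alpha=|A\cap(0,1]|,\qquad e=m-\alpha,\qquad p=|A\cap(\tau,1]|,\qquad q=|(\tau,1]\setminus A|.$$

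Here $p=q=0$ if $\tau\ge1$. Since $D(1)\le D(\tau)$ and $\tau+2r=2m-D(\tau)$, we have

$$p\le q\le1-\alpha,\qquad r\le p+e,\qquad1-(q-p)\le\tau+2r\le1+2e. \tag{5}$$

Also, $r=p+e$ when $\tau\le1$, and in all cases $\alpha+\frac34p\le\min\{1,M\}$.

Let $a=M/\sigma$, take $s$ and $b$ as in (4), and put $\xi=1-1/\sigma$. For $\sigma\ge\frac12$, the definition of $h_A$ and (4) give

$$h_A(1)=\frac m\sigma\Big(\frac{U(a)}a+s\xi\Big)=sm(1-\xi^2)+\frac{bm}M\ \ge\ sm(1-\xi^2)+b-\frac{0.211\,r}\sigma. \tag{6}$$

We will twice use the fact that a product of two nonnegative affine functions on an interval attains its minimum at an endpoint.

**Lemma 8.** *With $\alpha$ and $p$ fixed, let $\tilde m=\alpha+\tilde e$ and $\tilde M=\tilde m+\frac34(p+\tilde e)$. Then $\min\{1,\tilde m\lambda(\tilde M)\}$ is nondecreasing in $\tilde e\ge0$.*

*Proof.* While $\tilde M\le a_1/2$, both factors are nondecreasing. Beyond this point, put $z=1/\tilde M$. Then

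$$\tilde m\lambda(\tilde M)=\Big(\frac47+\frac37(\alpha-p)z\Big)(1+\gamma-\gamma a_1z).$$

Both factors are nonnegative on $[0,2/a_1]$, and their product at $z=0$ is $\frac47(1+\gamma)>1$. So decreasing $z$ cannot take the product below the smaller of 1 and its current value. ∎

**Lemma 9.** *Let $\varepsilon=(\alpha-a_1)_+$. If $\sigma\ge\frac45$, then*

$$h_A(1)\ge U(\alpha-\varepsilon)-0.372\,\big(\tfrac34q-\varepsilon\big)_+.$$

*Proof.* There are three cases.

*Case $\sigma=\tau+2r\ge1$.* Here $0\le\xi<1$, and (5) gives $e/\sigma\ge\xi/2$. Substitute $m=(\alpha-\varepsilon)+\varepsilon+e$ in (6), and use $1-\xi^2=(1+\xi)/\sigma$:

$$h_A(1)\ge s(\alpha-\varepsilon)+b-sa_1\xi^2+\frac e\sigma\big(s(1+\xi)-0.211\big)+\frac{s\varepsilon-0.211p}\sigma.$$

As $0.211<s/4$, the term containing $e$ is at least $\frac12s\xi(\frac34+\xi)\ge\frac78s\xi^2\ge sa_1\xi^2$. The last term is at least $-0.282(\frac34p-\varepsilon)_+$. The claim follows from $p\le q$ and $s(\alpha-\varepsilon)+b\ge U(\alpha-\varepsilon)$.

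*Case $\sigma=M/a_1\ge1$.* Here $h_A(1)=m\lambda(M)$. If $p>0$ and $M>1$, decrease $e$ until $M=1$, keeping $r=p+e$. Lemma 8 permits this because the claimed bound is at most 1. We may thus assume that $p=0$ or $a_1\le M\le1$.

With $\eta=1-\gamma a_1/M\in(0,1)$, we have

$$m\lambda(M)=1+\frac{\gamma(m-a_1)-\frac34r\eta}M\ge1+\frac{\gamma(\alpha-a_1)-\frac34p\eta}M,$$

using $r\le p+e$ and $\gamma>\frac34$. On $[a_1,1]$ the function $\eta/M$ is increasing, so there $\eta\le\eta/M\le1-\gamma a_1<0.372$.

If $\alpha\le a_1$, then $1+\gamma(\alpha-a_1)/M\ge1+s_1(\alpha-a_1)\ge U(\alpha)$, which gives the claim. If $\alpha>a_1$, the last numerator is at least $-\eta(\frac34p-\varepsilon)_+$, which again gives the claim.

*Case $\frac45\le\sigma<1$.* Here $\alpha\le M<a_1$, so $\varepsilon=0$. By (4), $sm\le\gamma\sigma$. By (5), $1-\sigma\le q-p$. Therefore

$$sm\xi^2\le\gamma(1-\sigma)^2/\sigma\le0.193(q-p).$$

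Now (6) gives

$$h_A(1)\ge s\alpha+b+se-0.193(q-p)-0.264(p+e)\ge U(\alpha)-0.264q.$$

This suffices because $0.264<0.372\cdot\frac34$. ∎

**Lemma 10.** *If $\tau\ge1$ or $\sigma=\tau+2r\ge1$, then $h_A(1)\ge\min\{1,\alpha/a_1\}$. Otherwise,*

$$h_A(1)\ge\min\{1,\alpha\lambda(\tilde M)\}\qquad\text{for every }\tilde M\in[\alpha+\tfrac34p,\;M].$$

*Proof.* If $\tau\ge1$, apply Lemma 9 with $q=0$ and use (4). If $\sigma=\tau+2r\ge1$, then (4)–(6) give

$$h_A(1)\ge\big(\alpha(1-\xi)+\xi/2\big)\big(1/a_1+s_1\xi\big).$$

This product equals $\alpha/a_1$ at $\xi=0$ and exceeds 1 at $\xi=1$, which proves the first claim.

Otherwise $\tau<1$, and either $\sigma<1$ or $\sigma=M/a_1$. Lemma 7(b) and the definition of $\lambda$ give $h_A(1)\ge m\lambda(M)$. Now apply Lemma 8. ∎

**Analyzing a Pair of Sets.**

*Proof of Lemma 5.* Suppose $(0,1]\subseteq A\cup B$. If one set has length zero, the other has $\alpha=1$ and $\tau\ge1$, and Lemma 10 applies. So assume that both lengths are positive.

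Use primes for the parameters of $B$, and name the sets so that $\tau'\le\tau$. We may assume that $h_A(1)<1$ and $h_B(1)<1$. In particular, $\beta=1-\alpha$ is positive.

The covering condition gives $\alpha'\ge\beta$ and

$$q\le p'\le q'\le\alpha. \tag{7}$$

Put $N=\beta+\frac34q$ and $N'=\alpha'+\frac34p'$, so that $N\le N'\le1$. Lemmas 10 and 7(c) give

$$h_B(1)\ge\alpha'\min\{1/a_1,\lambda(N')\}\ge\beta\min\{1.14,\lambda(N)\}. \tag{8}$$

*Case 1: $N\le0.46$.* If $\sigma<\frac45$, then $q>\frac15$ by (5), and $\alpha\le a_1\sigma<0.652$. This would give $N>0.49$. Hence $\sigma\ge\frac45$, and Lemma 9 applies to $A$. Since $V(N)/N\le V(1)=1$, inequality (8) gives $h_B(1)\ge\beta V(N)/N$.

Suppose first that $\beta\ge x_0$, so that $\varepsilon=0$ and $U(\alpha)+V(\beta)=1$. Let $V'$ denote the right derivative. By convexity, $\beta V'(\beta)-V(\beta)\ge x_0s_1>0.175$. Therefore

$$h_B(1)\ge V(\beta)+\frac{N-\beta}N\big(\beta V'(\beta)-V(\beta)\big)\ge V(\beta)+\frac{0.175}{0.46}\cdot\frac34q.$$

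As $0.175/0.46>0.372$, adding the bound of Lemma 9 gives a sum of at least 1.

Suppose instead that $\beta<x_0$. Then $\varepsilon=x_0-\beta$ and $U(\alpha-\varepsilon)=1$. Since $N\le\frac74\beta$,

$$h_B(1)\ge\tfrac47s_1(N-x_0)_+\ge0.54\,\big(\tfrac34q-\varepsilon\big)_+.$$

Again the sum is at least 1.

*Case 2: $N>0.46$ and $h_A(1)\ge1.14\alpha$.* If $\beta\le\frac12$, then (8) makes the sum at least $1.14\alpha+0.88\beta\ge1$. If $\beta>\frac12$, then $N>\frac12$, so $h_B(1)\ge\beta$ and the sum is at least 1.

*Case 3: $N>0.46$ and $h_A(1)<1.14\alpha$.* The first part of Lemma 10 cannot apply to $A$. Hence $\tau<1$, and either $\sigma<1$ or $\sigma=M/a_1$. The second part, with $\tilde M=\min\{M,1\}$, forces $M<0.55$. Thus $\sigma<1$ in either case.

If $\sigma\ge\frac45$, then $M\le a$ and (6) would give

$$h_A(1)\ge m(1-\xi^2)\frac{U(a)}a\ge\frac{15}{16}\cdot\frac\alpha{a_1}\ge1.14\alpha.$$

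So $\sigma<\frac45$. It follows that $q>\frac15$, $\beta>0.45$ and $N>0.6$.

By (5) and (7), $\sigma\ge1-q\ge1-\alpha\ge1-M$. Also, $D(\tau)\ge0$ gives $|(0,\tau]\setminus A|\le\alpha$. Thus $\beta\le\alpha+q\le2\alpha$, and so $\beta\le\frac23$.

We claim that $h_B(1)\ge1.18\beta$. If $\alpha'\le0.7$, then $0.6<N'\le\alpha'+\frac34(1-\alpha')\le0.925$, and the claim follows from the first inequality of (8). If $\alpha'>0.7$, the same inequality gives $h_B(1)\ge1.14\cdot0.7>1.18\cdot\frac23$.

It remains to bound $h_A(1)$, which is at least $\alpha f_{M,\sigma}(1)/M$.

- Suppose $M\ge a_1/(1+a_1)$. Lemma 7(b) gives $h_A(1)\ge\alpha\lambda(M)$. For $\alpha\le\frac12$, the sum is at least $0.82\alpha+1.18\beta\ge1$. For $\alpha>\frac12$, we have $\lambda(M)\ge1$, and the sum is again at least 1.

- Suppose $M<a_1/(1+a_1)$. Then $M/a_1<1-M\le\sigma$. With $\hat a=M/(1-M)$, Lemma 7(b) and (4) give
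 $$f_{M,\sigma}(1)\ge f_{M,1-M}(1)=U(\hat a)-\hat a^2U'(\hat a)\ge\hat a(1/a_1-\gamma)\ge0.455\,\hat a.$$
 Since $1-M\le\beta$, we get $h_A(1)\ge0.455\alpha/\beta$. The sum is therefore at least
 $$\frac{0.455}\beta+1.18\beta-0.455\ge2\sqrt{0.455\cdot1.18}-0.455>1.\qquad∎$$

## 6 Slotted Schedules and Release Times

We use the following result of Cherniavskii et al. Their condition of fractional feasibility is equivalent to the existence of a fluid schedule meeting the deadlines.

**Lemma 11 ([3, Lemma 4.1]).** *Suppose release times are zero and a fluid schedule meets deadlines $D_j\ge1$. For all positive integers $l$ and $k$, some slotted schedule completes each co-flow $j$ by time $l+(k+1)\max\{0,\lceil(D_j-l)/k\rceil\}$.*

*Proof of Theorem 3.* Let $C$ be an optimal LP solution. The vector $(C_j-\frac12)_j$ is admissible, so Section 5.1 gives a fluid schedule with deadlines $D_j=\rho(C_j-\frac12)\ge1$.

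Average Lemma 11 over $l\in[k]$. The ceilings are nonnegative and sum to $\lceil D_j\rceil-1\le D_j$. Hence

$$\mathrm{OPT}\le\Big(1+\frac1k\Big)\rho\Big(\mathrm{LP}-\frac W2\Big)+\frac{k+1}2W.$$

This proves the first bound. For $k=5$ it gives $\mathrm{OPT}\le3.24\,\mathrm{LP}+1.38W$.

Following [10], we combine this with a greedy schedule. Process the co-flows in order of $C_j$, placing each unit in the first slot that is free at both of its ports. By (2), the co-flows up to $j$ put load at most $2C_j-1$ on every port. So $j$ completes by time $2(2C_j-1)-1$, and $\mathrm{OPT}\le4\,\mathrm{LP}-3W$.

Adding two thirds of the first bound to one third of the second gives $\mathrm{OPT}\le3.5\,\mathrm{LP}$. ∎

*Proof of Theorem 4.* Let $C$ be a feasible LP solution. Send each flow of co-flow $j$ at a constant rate during $[C_j,4C_j]$. This respects the release times. Define

$$\varphi(x)=\tfrac38(2-x)_++\tfrac18(6-x)_+.$$

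This function has integral 3. It interpolates $1/x$ at $1$, $2$ and $4$, so it dominates $1/x$ on $[1,4]$. By Lemma 1, the rate at port $v$ at time $t>0$ is

$$\sum_{j:\,t/4\le C_j\le t}\frac{L_{v,j}}{3C_j}\le\frac13\sum_jL_{v,j}\,\frac4t\,\varphi\Big(\frac{4C_j}t\Big)\le1.$$

The schedule is therefore feasible, and the gap is at most 4.

For the lower bound, we add a common release time to the construction of [7]. Take $K$ unit-weight co-flows, all released at time $k$. Give each set of $2k$ co-flows a private pair of ports, across which each member sends one unit. The solution $C_j=k+1$ is feasible, while fewer than $2k$ co-flows can complete before time $3k$. Let $K\to\infty$, and then let $k\to\infty$. ∎

## A Missing Proofs

### A.1 Proof of Lemma 2

The recurrence shows that $n|p_n|$ is nonincreasing for $n\ge1$, and hence at most 1 for $n\ge2$. So $P$ converges for $|z|<1$, and

$$|P'(z)-2|\le\frac{|z|}{1-|z|}\le1\qquad\text{for }|z|\le\tfrac12.$$

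Thus $g'>0$ on $[\frac16,\frac12]$. Comparing coefficients gives $(1+z)P'(z)=P(z)+P(-z/2)$, which is (3).

The coefficients $p_5,\dots,p_9$ are, to six decimals,

$$0.039014,\quad-0.026212,\quad0.018665,\quad-0.014017,\quad0.010896.$$

For $|z|\le0.45$, truncating after degree 8 therefore causes an error below $0.011\cdot0.45^9/0.55<2\cdot10^{-5}$. The truncated series exceeds $0.0002$ at $z=-0.4435$ and is below $-0.0005$ at $z=-0.4438$. Hence $P$ has a zero $z_0$ between these points, and $x_0=(1+z_0)/3$ lies in $(0.1854,0.1855)$. ∎

### A.2 Proof of Lemma 6

Both formulas for $U$ give $\frac12$ at $2x_0$. By (3), $x_0g'(x_0)=g(a_1/2)$, so both derivatives there equal $1/(4x_0)=\rho/2$. Thus $U$ is continuously differentiable, and it is increasing by Lemma 2.

We next show that

$$U(a)-aU'(a)=V(a/2)\qquad(0\le a\le a_1). \tag{9}$$

For $a\le2x_0$, both sides vanish. For larger $a$, put $x=a/2$, so that $1-x\in[2x_0,a_1]$. By (3), the left side equals

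$$\frac12-\frac{g((1-x)/2)}{2g(a_1/2)}=1-U(1-x)=V(x).$$

Differentiating (9) away from $2x_0$ gives $aU''(a)=-\frac12V'(a/2)\le0$. So $U$ is concave, and the stated properties of $V$ follow. Since $V'\le\rho/2$, we also have

$$aU''(a)\ge-\rho/4>-0.68. \tag{10}$$

Taking $a=a_1$ in (9) gives

$$\gamma=U(1-a_1/2)=\frac12+\frac{P(z_0/4)}{2P(-z_0/2)}.$$

The series and the bounds on $z_0$ give $0.77175<P(z_0/4)<0.77193$ and $1.4201<P(-z_0/2)<1.4205$. Hence $0.7716<\gamma<0.7718$ and $s_1=\gamma/a_1>0.947$.

By (10), $aU'(a)$ is increasing, so $as\le\gamma$. Concavity of $U$ gives $s\ge s_1$ and $U(a)/a\ge1/a_1$. Convexity of $V$ gives $b/a\le V(a_1/2)/a_1=(1-\gamma)/a_1<0.281$. ∎

### A.3 Proof of Lemma 7

(a) The two pieces agree at $2\sigma$ by (9). Each is nonnegative, nonincreasing and convex, and the second eventually vanishes. At the junction, the left slope is $-aU'(a)/\sigma$ and the right slope is at least $-a\rho/(8\sigma)$. Since $U'(a)>\rho/8$, the whole function is convex.

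By (9), the derivative of $U(2x)/x$ is $-V(x)/x^2$, and $U(2x)/x=\rho$ near zero. Therefore

$$\int_0^\infty f_{M,\sigma}=2\sigma U(a)+M\int_0^{a/2}\frac{V(x)}{x^2}\,dx=2\sigma U(a)+M\Big(\rho-\frac{2U(a)}a\Big)=\rho M.$$

(b) For $\sigma\le\frac12$, the value is the constant $V(M)$. For $\frac12\le\sigma\le1$, it equals $U(a)+aU'(a)(1-a/M)$. Its derivative in $a$ is

$$\big(2U'(a)+aU''(a)\big)(1-a/M).$$

This is nonpositive by (10) and $a\ge M$. The claim follows because $a=M/\sigma$ decreases as $\sigma$ increases.

(c) On $(0,a_1/2]$, the ratio $V(M)/M$ is nondecreasing by convexity. Beyond $a_1/2$, the function $\lambda$ is a concave quadratic in $1/M$, with its maximum at $M=2\gamma a_1/(1+\gamma)>a_1/2$.

On $[a_1/2,1]$, the concave function $M\lambda(M)$ dominates the convex function $V(M)$ at both endpoints, and hence throughout. The table follows by substituting $0.8145<a_1<0.8146$ and $0.7716<\gamma<0.7718$ into $\lambda(M)=\big(1+\gamma(1-a_1/M)\big)/M$. ∎
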